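# Replacing the Trace by a Log-Determinant in Adaptive Stochastic Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated One-sided Shampoo method of Kovalev (2026) minimizes a convex Hölder smooth function over a spectral-norm ball. Its stochastic gradient complexity is governed by the trace of an unknown smoothness operator. Under the same assumptions, we replace the trace by a log-determinant and keep the noise term unchanged. Each large eigenvalue then costs only $\mathcal O(1+\sigma\mathcal R/\epsilon)$ gradients times a logarithm, where $\sigma$ is the noise level, $\mathcal R$ the radius and $\epsilon$ the accuracy. The method receives these three numbers and a budget, but no smoothness information.

For exact gradients and deterministic methods, we prove a matching lower bound for every admissible smoothness operator, on the box and on the spectral-norm ball preconditioned on its smaller side. For non-smooth problems, we show that the cost per eigenvalue must grow polynomially with $\sigma\mathcal R/\epsilon$ for methods that query feasible points. Hence the noiseless and statistical complexities do not add. All results concern oracle calls; the iterations of our method are expensive.

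## 1 Introduction

One-sided Shampoo (Xie et al., 2025; An et al., 2025) and Leon (Jiang et al., 2026) are designed for matrix problems whose curvature is concentrated in a few directions. Suppose that a convex function is $(\mathcal L,\nu)$-Hölder smooth in a norm $\|\cdot\|_{\mathbf B}$, where $\mathbf B$ is an unknown structured operator of unit trace. Kovalev (2026) accelerated Leon and reached accuracy $\epsilon$ with

$$
\mathcal O\Big[\big(\mathcal L\mathcal R^{1+\nu}/\epsilon\big)^{\frac2{1+3\nu}}+(\sigma\mathcal R/\epsilon)^2\Big]\tag{1}
$$

stochastic gradients.

**Trace vs spectrum.** Define

$$
t(K,\epsilon)=\Big(\frac{\mathcal L\mathcal R^{1+\nu}}{\epsilon K^\nu}\Big)^{\frac2{1+\nu}}.
$$

The first term of (1) solves $K=\operatorname{tr}(t(K,\epsilon)\mathbf B)$, so every eigenvalue is charged in proportion to its size. The classical lower bounds behind the optimality of (1) use a flat spectrum in high dimension, which is the opposite of the regime that motivates Shampoo.

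For quadratics, a few large eigenvalues are known to be cheap (Axelsson and Lindskog, 1986). Liu et al. (2023) develop this effect in Euclidean geometry, and extend it beyond quadratics under a Lipschitz Hessian. This suggests our first question.

> **Question 1.** For a given $\mathbf B$, how many gradients does this problem class require, and can that number be attained without knowing $\mathbf B$?

**Cutting planes and noise.** Cutting-plane methods pay only a logarithm per dimension (Levin, 1965; Vaidya, 1996). They have been combined with gradient methods by Bubeck and Lee (2016), who ask for a stochastic version. Loginov et al. (2026) combine cuts with acceleration on the $\ell_1$ ball, and Gladin (2026) studies dimension-adaptive variants. These methods use exact gradients.

In dimension $d$ and under a variance bound, the best cutting-plane guarantee we know is $\tilde{\mathcal O}(d+d\sigma^2\mathcal R^2/\epsilon^2)$, due to Marsden et al. (2025). They obtain an additive bound for isotropic noise and ask whether $\tilde{\mathcal O}(d+\sigma^2\mathcal R^2/\epsilon^2)$ is possible in general.

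> **Question 2.** How much of the gain from a concentrated spectrum survives gradient noise?

**Summary of contributions.** For $\tau\ge1$, let

$$
\mathcal D_\tau(t)=\tau\log\det\big(\mathbf I+t\mathbf B/\tau\big),\qquad
K_\tau(\epsilon)=\min\{K\in\mathbb N:\ K\ge\mathcal D_\tau(t(K,\epsilon))\}.\tag{2}
$$

**(i)** We give a method whose expected complexity is

$$
\mathcal O\big[K_{\tau_*}(\epsilon)+(\sigma\mathcal R/\epsilon)^2\big],\qquad \tau_*=1+\sigma\mathcal R/\epsilon
$$

(Theorem 1). It covers every $\nu\in[0,1]$ and every preconditioner family of Kovalev (2026). Since $\mathcal D_\tau(t)\le t$, the bound is never worse than (1), up to a constant. It also reduces the term $d\sigma^2\mathcal R^2/\epsilon^2$ above to $\sigma^2\mathcal R^2/\epsilon^2+\tilde{\mathcal O}(d\sigma\mathcal R/\epsilon)$.

**(ii)** With exact gradients, deterministic methods need $\Omega(K_1(\epsilon))-\mathcal O(1)$ calls for every admissible $\mathbf B$, even if they know it (Theorem 2). This holds on the box and on the $m\times n$ spectral-norm ball with $m\le n$, and answers Question 1 in these cases.

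**(iii)** For $\nu=0$ and a range of parameters, any method that queries feasible points needs $\Omega(d\tau_*^{1/4}/\log d)$ stochastic gradients, even under additive Gaussian noise (Theorem 3). For such methods, the additive bound asked for by Marsden et al. (2025) is impossible.

**Limitations.** Our method is not projection-free: it solves convex subproblems and integrates over a log-concave measure. Unlike the method of Kovalev (2026), it needs $\epsilon$, $\sigma$ and a budget $K$. It succeeds on every instance for which that budget is sufficient. We leave open the exact power of $\tau_*$, which lies between $1/4$ and $1$ for $\nu=0$.

**Notation.** $\mathcal X$ is a Euclidean space of dimension $d$. We write $\|x\|_{\mathbf M}^2=\langle x,\mathbf Mx\rangle$, $\operatorname{out}(x)=x\langle x,\cdot\rangle$ and $\mathbb B_f(x;y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Here $\nabla f$ is a fixed selection of subgradients. The letters $c,C$ denote positive universal constants that may change between occurrences.

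## 2 Preliminaries

We work in the framework of Kovalev (2026), which builds on Gupta et al. (2017).

**Assumption 1.** $\mathcal H$ is a linear space of self-adjoint operators on $\mathcal X$. It contains $\mathbf I$, and it contains $\mathbf{HFH}$ whenever $\mathbf H,\mathbf F\in\mathcal H$. The orthogonal projection $\Pi$ onto $\mathcal H$ preserves positive definiteness.

Such a space contains all powers of its elements, and hence all functions of them. Define the norm $\rho(x)=\|\Pi\operatorname{out}(x)\|_{\rm op}^{1/2}$, with dual norm $\rho_*$. For positive semidefinite $\mathbf M\in\mathcal H$,

$$
\|x\|_{\mathbf M}^2=\operatorname{tr}(\mathbf M\,\Pi\operatorname{out}(x))\le\rho(x)^2\operatorname{tr}\mathbf M.\tag{3}
$$

We will refer to three examples.

- *Scalar case:* $\mathcal H=\mathbb R\mathbf I$ and $\rho(x)=\|x\|/\sqrt d$.
- *Diagonal case:* $\mathcal H$ consists of the diagonal matrices, and $\rho(x)=\|x\|_\infty$.
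- *Matrix case:* $\mathcal X=\mathbb R^{m\times n}$, $\mathcal H=\{X\mapsto LX:L=L^\top\}$ and $\rho(X)=\|X\|_{\rm op}/\sqrt n$.

We minimize $f$ over $Q=\{x:\rho(x)\le\mathcal R\}$. Let $x^*$ be a minimizer and $f^*=f(x^*)$.

**Assumption 2.** The function $f:\mathcal X\to\mathbb R$ is convex, and $\mathbb B_f(x;y)\le\frac{\mathcal L}{1+\nu}\|x-y\|_{\mathbf B}^{1+\nu}$ for all $x,y$.**Assumption 3.** A query at $x$ returns an independent unbiased estimate $g$ of $\nabla f(x)$ with $\mathbb E\|g-\nabla f(x)\|^2_{\boldsymbol\Sigma^{-1}}\le\sigma^2$.

The operators $\mathbf B,\boldsymbol\Sigma\in\mathcal H$ are positive definite and have unit trace. Kovalev (2026) takes $\boldsymbol\Sigma=\mathbf B$. In the lemmas, the algorithm and the proofs, we rescale so that $\mathcal R=1$.

For $\mathbf M\succ0$, we use the convex even function

$$
\chi_{\mathbf M}(b)=\max_{\rho(v)\le2}\Big[\langle b,v\rangle-\tfrac12\|v\|^2_{\mathbf M}\Big]
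=\min_{b=b_1+b_2}\Big[\tfrac12\|b_1\|^2_{\mathbf M^{-1}}+2\rho_*(b_2)\Big].\tag{4}
$$

The equality is Fenchel duality. The second expression and convexity give, for $\alpha,\beta>0$,

$$
\chi_{\alpha\mathbf M}(\beta b)\le\max\{\beta^2/\alpha,\beta\}\,\chi_{\mathbf M}(b),\qquad
\chi_{\mathbf M}(b+b')\le2\chi_{\mathbf M}(b)+2\chi_{\mathbf M}(b').\tag{5}
$$

We need two classical facts.

- Marginals of a log-concave function are log-concave (Prékopa, 1973).
- A real random variable $Y$ with a log-concave density satisfies $\mathbb E\exp(c|Y|/\mathbb E|Y|)\le2$ (Borell, 1974).

## 3 A Log-Determinant Potential for FTRL

### 3.1 Averaging over the Center of the Regularizer

By (3), Follow-the-Regularized-Leader (FTRL) with regularizer $\frac12\|x\|^2_{\mathbf P}$ pays $\operatorname{tr}\mathbf P$ at the comparator. We reduce this cost by running exponential weights over the *center* of the regularizer. For continuous exponential weights, see van der Hoeven et al. (2018).

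Take a convex function $\ell:\mathcal X\to\mathbb R$ and positive definite $\mathbf P,\mathbf W\in\mathcal H$. Define

$$
V(\zeta)=\min_{x\in Q}\Big[\ell(x)+\tfrac12\|x-\zeta\|^2_{\mathbf P}+\tfrac12\|x\|^2_{\mathbf W}\Big],\qquad
\Phi(\ell,\mathbf P,\mathbf W)=-\log\mathbb E_{\zeta\sim\mathcal N(0,\mathbf I)}e^{-V(\zeta)}.\tag{6}
$$

Let $\pi$ be the law of the minimizer in (6) when the Gaussian law of $\zeta$ is reweighted by $e^{-V}$. The *center* and the *spread* of the triple $(\ell,\mathbf P,\mathbf W)$ are

$$
z=\mathbb E_\pi x\in Q,\qquad s(b)=\mathbb E_\pi|\langle b,x-z\rangle|.
$$

With $\mathbf P,\mathbf W$ fixed, we write $\Lambda(b)=\Phi(\ell)-\Phi(\ell+\langle b,\cdot-z\rangle)$ for the cost of a linear loss.

**Lemma 1.** The potential $\Phi$ is nondecreasing in each argument and concave in $\ell$. Moreover:

1. $\Phi\le\ell(x)+\log\det(\mathbf I+\mathbf P)+\frac12\operatorname{tr}\mathbf W$ for all $x\in Q$.
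2. $\Lambda(b)\le\chi_{\mathbf W}(b)$ and $s(b)\le\sqrt{2\chi_{\mathbf W}(b)}+\chi_{\mathbf W}(b)$.

The operator $\mathbf W$ will absorb the noise, and $\mathbf P$ the curvature. The next lemma is the key property. A direction of small spread admits a cheap linear step. In a direction of large spread, an absolute-value loss raises the potential wherever its kink is placed. The latter statement plays the role of the centroid inequality of Grünbaum (1960).

**Lemma 2.** There is a universal $c_1\in(0,1]$ such that the following hold with $\mathbf M=\mathbf P+\mathbf W$.

1. If $s(b)\le1$ and $\|b\|_{\mathbf M^{-1}}\le1$, then $\Lambda(\alpha b)\le\alpha^2/c_1$ for $0\le\alpha\le c_1$.
2. If $s(b)\ge1$ and $\chi_{\mathbf M}(b)\le c_1$, then $\Phi(\ell+|\langle b,\cdot\rangle-p|)\ge\Phi(\ell)+c_1$ for every $p\in\mathbb R$.

### 3.2 A Preconditioner That Can Grow Geometrically

We supplement Shampoo's square root with a linear term. For positive definite $\mathbf S\in\mathcal H$ and $\tau\ge1$, let

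$$
\mathbf P(\mathbf S)=\sqrt{\mathbf S}+\mathbf S/\tau,\qquad
\Omega(\mathbf S)=\tau\log\det\big(\mathbf I+\sqrt{\mathbf S}/\tau\big).
$$

**Lemma 3.**

1. If $\mathbf S^+=\mathbf S+\Pi\operatorname{out}(e)$ and $\rho(v)\le2$, then
$$
\Omega(\mathbf S^+)-\Omega(\mathbf S)\ge\frac18\min\Big\{1,\frac{\langle e,v\rangle^2}{1+\|v\|^2_{\mathbf P(\mathbf S)}}\Big\}.
$$
2. For every $\mathbf H\succ0$, we have $\Omega(\mathbf S)\le\tau\log\det(\mathbf I+\mathbf H/\tau)+\operatorname{tr}(\mathbf H^{-1}\mathbf S)$.

## 4 Accelerated Adaptive SGD with Soft Cuts

### 4.1 The Algorithm

Fix the constants $\lambda=c_1^2/50$ and $\kappa=\lambda^{-4}$. The rescaled objective $F$ and the use of gradient differences follow Kovalev (2026) and Kavis et al. (2019). Damping an accelerated step after the query is related to the momentum damping of Carmon et al. (2022).

A *sample at $x$* means $a$ times a fresh oracle answer at $y(x)$, where $a$ and $y$ are defined in line 2. It is an unbiased estimate of $\nabla F(x)$.

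---

**Algorithm 1.** Input: $K,\tau\in\mathbb N$ and $\eta>0$.

Initialize $\bar x=0$, $j=0$, $\ell=0$ and $\mathbf S=\mathbf Z=d^{-2}\mathbf I$. While $j<K$, do the following.

1. Set $\mathbf P=\mathbf P(\mathbf S)$, $\mathbf W=\sqrt{\mathbf Z}$ and $\mathbf M=\mathbf P+\mathbf W$. Let $z$ and $s$ be the center and spread of $(\ell/\tau,\ \kappa\mathbf P/\tau,\ \kappa\mathbf W/\tau)$.
2. Set
$$
a=\frac{\eta(j+1)}K,\quad A=\frac{\eta j(j+1)}{2K},\quad y(x)=\frac{A\bar x+ax}{A+a},\quad F(x)=(A+a)f(y(x)).
$$
These remain fixed until the next iteration.
3. Draw samples $g,g'$ at $z$. Set
$$
u=\arg\min_{x\in Q}\big[\langle g,x\rangle+\tfrac12\|x-z\|^2_{\mathbf M}\big],\quad q=\mathbf M(z-u),\quad r=\|z-u\|_{\mathbf M}.
$$
4. Draw samples $\tilde g,\tilde g'$ at $u$. Add $\Pi\operatorname{out}(g-g')+\Pi\operatorname{out}(\tilde g-\tilde g')$ to $\mathbf Z$. Set $\gamma=\langle\tilde g-g,u-z\rangle$.
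5. *Null step.* If $\gamma>\lambda^2(1+r^2)$, add $\gamma^{-1}\Pi\operatorname{out}(\tilde g-g)$ to $\mathbf S$ and start the next iteration.
6. Set $\theta=\min\{1,\ 1/r,\ \lambda\sqrt\tau/s(q)\}$, where $1/0=\infty$. Add $\theta\langle q+g'-g,\cdot-z\rangle$ to $\ell$.
7. *Full step.* If $\theta=1$, set $\bar x\leftarrow y(u)$ and $j\leftarrow j+1$.
8. *Short step.* If $\theta<1$, set $\bar x\leftarrow(1-\theta)\bar x+\theta y(u)$. With probability $1/\tau$, also draw $\tau$ samples at $z$, with average $\bar g$, and add $\theta\sqrt\tau\,|\hat h|$ to $\ell$, where
$$
\hat h(x)=\langle\bar g,x-y(u)\rangle+\langle q-g,x-u\rangle.
$$

Output $\bar x$.

---

An iteration uses at most five gradients in expectation, and all queries lie in $Q$. The second sample $g'$ keeps the linear loss unbiased although the step type depends on $g$. The cut in line 8 is soft: a noisy cut incurs a finite penalty at $x^*$ and never excludes it.

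### 4.2 Convergence Analysis

Let

$$
\mathcal E=A\,(f(\bar x)-f^*),\qquad U=\tau\,\Phi(\ell/\tau,\kappa\mathbf P/\tau,\kappa\mathbf W/\tau),\qquad \Xi=\mathcal E+\ell(x^*)-U,
$$

and write $\Delta$ for the change over one iteration. For the analysis, imagine that $\bar g$ is drawn at every iteration. Let $\xi,\xi',\bar\xi,\tilde\xi,\tilde\xi'$ be the errors in $g,g',\bar g,\tilde g,\tilde g'$, and set

$$
\psi=\chi_{\mathbf W}(\xi)+\chi_{\mathbf W}(\xi')+\chi_{\mathbf W}(\bar\xi)+\chi_{\mathbf W}(\tilde\xi).
$$

The first lemma shows that short steps are paid for by $\Xi$.

**Lemma 4.** Let $\tau\ge2\eta\sigma/\lambda^2$. Conditionally on the past, every iteration satisfies

$$
\mathbb E\big[\Delta\Xi+c\,\mathbf 1_{\rm short}\big]\le\mathbb E\big[\mathbf 1_{\rm full}+C\psi\big].
$$

The second lemma controls the noise and the null steps. Put $N=\eta^2\sigma^2$ and $t=t(K,1/\eta)$.

**Lemma 5.** Stop Algorithm 1 after at most a fixed number of iterations, and let $T$ be the expected number performed. The final operators satisfy the following.

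1. $\mathbb E\sum\psi\le12\,\mathbb E\operatorname{tr}\mathbf W\le12\,(1+2\sqrt{NT})$.
2. The number of null steps is at most $8\Omega(\mathbf S)/\lambda^2$.
3. For every $\Gamma\ge1$,
$$
\mathbb E\,\Omega(\mathbf S)\le2+\Gamma\big(N+\mathcal D_\tau(t)\big)+\frac C\Gamma\Big(T+\mathbb E\sum\psi\Big).
$$

These two lemmas yield the main result.

**Theorem 1.** There are universal constants $C_0,C$ with the following property. Let Assumptions 1–3 hold, let $\epsilon>0$ and $\tau_*=1+\sigma\mathcal R/\epsilon$, and let

$$
K\ge C\big[K_{\tau_*}(\epsilon)+(\sigma\mathcal R/\epsilon)^2\big].
$$

Run Algorithm 1 on the rescaled problem with $\eta=C_0/\epsilon$ and $\tau=\max\{1,\lceil2\eta\sigma\mathcal R/\lambda^2\rceil\}$. Then it makes $\mathcal O(K)$ oracle calls in expectation, and $\mathbb E f(\bar x)-f^*\le\epsilon$. If $\sigma=0$, the algorithm is deterministic.

The bound becomes explicit once the spectrum is split into two parts.

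**Corollary 1.** For $0\le k\le d$, let $\mu_k$ be the sum of the eigenvalues of $\mathbf B$ other than the $k$ largest. The budget required by Theorem 1 is

$$
\mathcal O\bigg[1+\Big(\frac{\sigma\mathcal R}\epsilon\Big)^2+\min_k\bigg\{\Big(\frac{\mu_k^{(1+\nu)/2}\mathcal L\mathcal R^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}+k\Big(1+\frac{\sigma\mathcal R}\epsilon\Big)\log\Big(2+\frac{\mathcal L\mathcal R^{1+\nu}}\epsilon\Big)\bigg\}\bigg].
$$

The choice $k=0$ recovers (1). Since $2k\sigma\mathcal R/\epsilon\le k^2+(\sigma\mathcal R/\epsilon)^2$, the $k$ largest eigenvalues can be removed from (1) at an additive cost $\tilde{\mathcal O}(k^2)$ at any noise level. Without noise, the cost is $\tilde{\mathcal O}(k)$.

## 5 Lower Bounds

### 5.1 Exact Gradients

**Theorem 2.** Consider the diagonal case, or the matrix case with $m\le n$. Fix any $\mathbf B,\mathcal L,\nu$ as in Assumption 2, and any $\mathcal R,\epsilon>0$. Suppose that a deterministic method, given exact values and gradients, finds an $\epsilon$-minimizer in $Q$ of every function in this class. Then it needs at least $cK_1(\epsilon)-3$ queries in the worst case.

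The proof embeds the bisection adversary of Nemirovski and Yudin (1983) into $Q$, and smooths it locally as in Guzmán and Nemirovski (2015).

### 5.2 Noisy Gradients

**Theorem 3.** Consider the scalar case, or the matrix case with $m\le n$. Let $\nu=0$ and $\mathbf B=\boldsymbol\Sigma=\mathbf I/d$, and suppose that

$$
\mathcal L\mathcal R/\epsilon\ge d,\qquad C\le\sigma\mathcal R/\epsilon\le d^{2/3}.
$$

Suppose that a randomized method queries stochastic gradients at points of $Q$ and attains expected error at most $\epsilon$ under Assumptions 2 and 3. Then its worst-case expected number of queries is at least

$$
c\,\frac d{\log d}\Big(\frac{\sigma\mathcal R}\epsilon\Big)^{1/4}.
$$

This holds even for additive Gaussian noise with a fixed, known covariance.

For example, take $\mathcal L\mathcal R/\epsilon=d$ and $\sigma\mathcal R/\epsilon=\sqrt d$. The noiseless complexity is $\mathcal O(d\log d)$ and the statistical term equals $d$, yet $\Omega(d^{9/8}/\log d)$ gradients are necessary. Hence $K_{\tau_*}$ cannot be replaced by $K_1$ in Theorem 1, even with logarithmic losses.

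The hard function combines the chain of Nemirovski (1994) with a random subspace constraint, as in the memory lower bound of Marsden et al. (2022). In our construction, it is the noise that prevents the method from learning the subspace.

## A Proofs for Section 3

We first record a two-sided estimate. Let $\phi:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, let $\mathbf M=\mathbf P+\mathbf W$, and let $Y=\langle b,x-z\rangle$ with $x\sim\pi$. Then

$$
-\log\mathbb E e^{-\phi(Y)}-\chi_{\mathbf M}(b)\ \le\ \Phi\big(\ell+\phi(\langle b,\cdot-z\rangle)\big)-\Phi(\ell)\ \le\ -\log\mathbb E e^{-\phi(Y)}.\tag{7}
$$

For the upper bound, evaluate the new objective at the old minimizer $x(\zeta)$. For the lower bound, take $x\in Q$ and put $v=x-x(\zeta)$, so that $\rho(v)\le2$. The old objective at $x$ is at least $V(\zeta)+\frac12\|v\|^2_{\mathbf M}$. The added term differs from its value at $x(\zeta)$ by at most $|\langle b,v\rangle|$. Now apply (4) and integrate over $\zeta$.

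### A.1 Proof of Lemma 1

Monotonicity is immediate. The function $V$ is concave in $\ell$. The map $V\mapsto-\log\mathbb Ee^{-V}$ is increasing, and it is concave by Hölder's inequality. Hence $\Phi$ is concave in $\ell$.

**Part 1.** Use the same point $x\in Q$ for every $\zeta$, together with the identity

$$
-\log\mathbb Ee^{-\frac12\|x-\zeta\|^2_{\mathbf P}}=\tfrac12\log\det(\mathbf I+\mathbf P)+\tfrac12\|x\|^2_{\mathbf P(\mathbf I+\mathbf P)^{-1}}.
$$

The claim follows from (3) and $p/(1+p)\le\log(1+p)$.

**Part 2.** Inequality (7) with $\phi(y)=y$ gives

$$
0\le\log\mathbb Ee^{-Y}\le\Lambda(b)\le\log\mathbb Ee^{-Y}+\tfrac12\|b\|^2_{\mathbf M^{-1}}.\tag{8}
$$

Since $\pi$ has bounded support and mean $z$, both $\Lambda$ and its gradient vanish at $0$. Completing the square gives

$$
\Lambda(b)-\tfrac12\|b\|^2_{\mathbf W^{-1}}=\Phi(\ell)+\langle b,z\rangle+\log\mathbb E_\zeta\exp\Big(-\min_{x\in Q}\big[\ell(x)+\tfrac12\|x-\zeta\|^2_{\mathbf P}+\tfrac12\|x+\mathbf W^{-1}b\|^2_{\mathbf W}\big]\Big).
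$$

The minimum is jointly convex in $(\zeta,b)$, so the right side is concave in $b$ by Prékopa's theorem. A concave function that vanishes with its gradient at $0$ is nonpositive. Thus $\Lambda(b)\le\frac12\|b\|^2_{\mathbf W^{-1}}$.

Apply this bound and (8) to $\alpha b$ and let $\alpha\to0$. We obtain $\mathbb EY^2\le\|b\|^2_{\mathbf W^{-1}}$.

Finally, take the optimal decomposition $b=b_1+b_2$ in (4) for $\chi_{\mathbf W}(b)$. Since $|\langle b_2,x-z\rangle|\le2\rho_*(b_2)$ on $Q$,

$$
\Lambda(b)\le\Lambda(b_1)+2\rho_*(b_2)\le\chi_{\mathbf W}(b),\qquad
s(b)\le\|b_1\|_{\mathbf W^{-1}}+2\rho_*(b_2)\le\sqrt{2\chi_{\mathbf W}(b)}+\chi_{\mathbf W}(b).\qquad\square
$$

### A.2 Proof of Lemma 2

The measure $\pi$ need not be log-concave. Nevertheless, we claim that

$$
s(b)\le1\ \text{ and }\ \chi_{\mathbf M}(b)\le1\quad\Longrightarrow\quad\mathbb Ee^{c|Y|}\le6.\tag{9}
$$

By Prékopa's theorem, the function

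$$
w(p)=\exp\big[\Phi(\ell)-\Phi(\ell+|\langle b,\cdot-z\rangle-p|)\big]
$$

is log-concave. Let $L$ be an independent standard Laplace variable, so that $Y+L$ has density $h(p)=\frac12\mathbb Ee^{-|Y-p|}$. By (7), $2h\le w\le2eh$. Hence the log-concave density $w/\int w$ lies between $h/e$ and $eh$.

Its first absolute moment is therefore at most $e(s(b)+1)\le2e$. Borell's inequality gives $\mathbb Ee^{c|Y+L|}\le2e$, and Jensen's inequality in $L$ proves (9).

**Part 1.** From (9) and $\mathbb EY=0$, we get $\mathbb Ee^{-\alpha Y}\le1+C\alpha^2$ for $\alpha\le c/2$. Now use (8).

**Part 2.** Dividing $b$ and $p$ by $s(b)$ decreases both the added loss and $\chi_{\mathbf M}(b)$. So we may assume $s(b)=1$. Then $\mathbb EY_+=\mathbb EY_-=\frac12$, and $\mathbb EY^2\le C$ by (9).

By Cauchy–Schwarz, each of the events $\{Y\ge\frac14\}$ and $\{Y\le-\frac14\}$ has probability at least $c$. Hence $\mathbb P(|Y-p'|\ge\frac14)\ge c$ for every $p'$, and so $-\log\mathbb Ee^{-|Y-p'|}\ge c'$ for a universal $c'>0$. The claim follows from (7) once $c_1\le c'/2$. $\square$

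### A.3 Proof of Lemma 3

**Part 1.** Let $\omega=\Omega(\mathbf S^+)-\Omega(\mathbf S)$. We may assume $\omega\le\frac18$. The function $\varphi(s)=\tau\log(1+\sqrt s/\tau)$ is concave, with derivative $\frac12(\sqrt s+s/\tau)^{-1}$. Hence $\Omega=\operatorname{tr}\varphi$ is concave, and with $\mathbf P^+=\mathbf P(\mathbf S^+)$,

$$
\|e\|^2_{(\mathbf P^+)^{-1}}=\operatorname{tr}\big[(\mathbf P^+)^{-1}(\mathbf S^+-\mathbf S)\big]\le2\omega.
$$

In particular, $\mathbf S^+-\mathbf S\preceq2\omega\mathbf P^+$.

Let $h(s)=\sqrt s/(1+\sqrt s/\tau)$. This is a composition of operator monotone functions, so $\mathbf E=h(\mathbf S^+)-h(\mathbf S)\succeq0$. Since $\varphi-h$ is nondecreasing, $\operatorname{tr}\mathbf E\le\omega$. Scalar comparison gives $\mathbf P\preceq h(\mathbf S)+2\mathbf S/\tau\preceq2\mathbf P$, and likewise for $\mathbf S^+$. Therefore

$$
\mathbf P^+\preceq2\mathbf P+\mathbf E+4\omega\mathbf P^+.
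$$

By (3), $\|v\|^2_{\mathbf P^+}\le4\|v\|^2_{\mathbf P}+8\omega\le4(1+\|v\|^2_{\mathbf P})$. Cauchy–Schwarz now gives $\langle e,v\rangle^2\le8\omega(1+\|v\|^2_{\mathbf P})$.

**Part 2.** In an eigenbasis of $\mathbf H$, Jensen's inequality gives $\Omega(\mathbf S)\le\sum_i\varphi(\mathbf S_{ii})$. For every $p>0$ we have $\sqrt s\le p+s/p$, and hence $\varphi(s)\le\tau\log(1+p/\tau)+s/p$. Apply this with $p=\mathbf H_{ii}$ and sum over $i$. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Updates of $\mathbf S$ and $\mathbf Z$ only increase $U$, by Lemma 1 and operator monotonicity of the square root. Thus $\Delta\Xi\le0$ in a null step, and we may hold $\mathbf P,\mathbf W$ fixed in the other steps.

Let $\mathbb E'$ denote expectation given the past, $g$ and $\tilde g$. These data determine $\theta$ and the step type.

Put $\beta=\mathbb B_F(u;z)\ge0$. By (4) and (5), every vector $w$ satisfies

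$$
|\langle w,u-z\rangle|\le\tfrac12\lambda^2r^2+\lambda^{-2}\chi_{\mathbf W}(w).\tag{10}
$$

Consequently, in every iteration,

$$
\beta\le\langle\nabla F(u)-\nabla F(z),u-z\rangle\le\gamma+\lambda^2r^2+\lambda^{-2}\psi.\tag{11}
$$

**Change of $\mathcal E+\ell(x^*)$.** Let

$$
h(x)=\mathbb E'\hat h(x)=\langle\nabla F(z),x-y(u)\rangle+\langle q-g,x-u\rangle.
$$

This affine function has gradient $q-\xi$. Its second term is nonpositive on $Q$, by the optimality condition for $u$. With $\beta_0=\beta/(A+a)$, convexity gives

$$
\langle\nabla f(y(z)),x-y(u)\rangle\le f(x)-f(y(u))+\beta_0\qquad\text{for all }x.
$$

Take $x=x^*$ and $x=\bar x$, and use $a(u-y(u))=-A(\bar x-y(u))$. We obtain

$$
h(x^*)\le-a\big(f(y(u))-f^*\big)+a\beta_0,\qquad h(u)\ge A\big(f(y(u))-f(\bar x)\big)-A\beta_0.
$$

In a full step, these inequalities give

$$
\Delta\mathcal E\le h(u)-h(x^*)+\beta.
$$

In a short step, convexity gives $\Delta\mathcal E\le\theta(h(u)+A\beta_0)$. Also $|h(x^*)|\le-h(x^*)+2a\beta_0$. Hence

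$$
\Delta\mathcal E+\theta|h(x^*)|\le\theta\big(h(u)-h(x^*)+2\beta\big).
$$

Line 6 adds $\theta(h(x^*)-h(z))$ to $\ell(x^*)$ in expectation. By (3), $\|x^*-y(u)\|_{\boldsymbol\Sigma}\le2$. Since $a\le\eta$, line 8 adds in expectation at most

$$
\frac\theta{\sqrt\tau}\Big(|h(x^*)|+\frac{2\eta\sigma}{\sqrt\tau}\Big)\le\theta|h(x^*)|+\lambda^2.
$$

Next, $h(u)-h(z)=-r^2-\langle\xi,u-z\rangle$. Using (10), (11) and $\gamma\le\lambda^2(1+r^2)$, we conclude that in both types of step

$$
\mathbb E'\big[\Delta\mathcal E+\Delta\ell(x^*)\big]\le\theta\big(h(u)-h(z)+2\beta\big)+\lambda^2\le-\tfrac12\theta r^2+3\lambda^2+C\,\mathbb E'\psi.\tag{12}
$$

**Change of $U$.** Write the added loss as $\ell_1+\ell_2+\ell_3$. Here $\ell_1=\theta\langle q,\cdot-z\rangle$, $\ell_2=\theta\langle\xi'-\xi,\cdot-z\rangle$, and $\ell_3\ge0$ is the cut, or zero if no cut is added. By concavity,

$$
\Delta U\ge I_1+I_2+I_3,\qquad I_i=\tfrac13\big[U(\ell+3\ell_i)-U(\ell)\big].
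$$

Put $\hat{\mathbf M}=\kappa\mathbf M/\tau$, $\hat{\mathbf W}=\kappa\mathbf W/\tau$ and $b=\theta q/(\lambda\sqrt\tau)$. The choice of $\theta$ ensures that

$$
s(b)\le1,\qquad\|b\|_{\hat{\mathbf M}^{-1}}=\lambda\theta r\le\lambda.
$$

Lemma 2(1) with $\alpha=3\lambda/\sqrt\tau$ gives $I_1\ge-3\lambda^2/c_1$. Lemma 1(2) and (5) give

$$
I_2\ge-\tfrac\tau3\,\chi_{\hat{\mathbf W}}\big(3\theta(\xi'-\xi)/\tau\big)\ge-2\psi.
$$

We always have $I_3\ge0$. Suppose now that the step is short, $s(b)=1$, and a cut is added. Then, for some $p\in\mathbb R$,

$$
3\ell_3/\tau=\lambda\,|\langle3b+v,\cdot\rangle-p|,\qquad v=\frac{3\theta(\bar\xi-\xi)}{\lambda\sqrt\tau}.
$$

By (5), $\chi_{\hat{\mathbf W}}(v)\le6\psi/\lambda$. If $\psi\le\lambda c_1/24$, this is at most $c_1/4$, and Lemma 1(2) gives $s(v)\le1$. It follows that

$$
s(3b+v)\ge2,\qquad\chi_{\hat{\mathbf M}}(3b+v)\le9\lambda^2+c_1/2\le c_1.
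$$

Lemma 2(2) and concavity then give $I_3\ge\tau\lambda c_1/3$. The coin in line 8 is independent of $\psi$, so Markov's inequality yields

$$
\mathbb E'I_3\ge\lambda c_1/3-8\,\mathbb E'\psi.
$$

**Conclusion.** The choice of $\lambda$ gives $3\lambda^2+3\lambda^2/c_1\le\lambda c_1/6$. By (12),

$$
\mathbb E'\Delta\Xi\le\lambda c_1/6-\tfrac12\theta r^2-\mathbb E'I_3+C\,\mathbb E'\psi.
$$

This proves the claim for full steps. In a short step, either $\theta=1/r$, so that $\theta r^2>1$, or $s(b)=1$. In both cases, $\mathbb E'\Delta\Xi\le-\lambda c_1/6+C\,\mathbb E'\psi$. $\square$

### B.2 Proof of Lemma 5

**Part 1.** Let $w$ be $\xi-\xi'$ or $\tilde\xi-\tilde\xi'$, and let $\mathbf W^+$ be the next value of $\mathbf W$. Concavity of the trace square root gives $\|w\|^2_{(\mathbf W^+)^{-1}}\le2\Delta\operatorname{tr}\mathbf W$. For $\rho(v)\le2$, Young's inequality and (3) give

$$
\langle w,v\rangle-\tfrac12\|v\|^2_{\mathbf W}\le\tfrac12\|w\|^2_{(\mathbf W^+)^{-1}}+\tfrac12\|v\|^2_{\mathbf W^+-\mathbf W}\le3\Delta\operatorname{tr}\mathbf W.
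$$

Thus $\chi_{\mathbf W}(w)\le3\Delta\operatorname{tr}\mathbf W$. Conditionally on the past, Jensen's inequality gives

$$
\mathbb E\psi\le3\,\mathbb E\chi_{\mathbf W}(\xi-\xi')+\mathbb E\chi_{\mathbf W}(\tilde\xi-\tilde\xi')\le12\,\mathbb E\Delta\operatorname{tr}\mathbf W.
$$

Summing proves the first inequality. For the second, Cauchy–Schwarz gives

$$
\operatorname{tr}\mathbf W\le1+\sqrt{\operatorname{tr}[\boldsymbol\Sigma^{-1}(\mathbf Z-d^{-2}\mathbf I)]},
$$

and the expression under the root has expectation at most $4NT$.

**Part 2.** In a null step, put $e=(\tilde g-g)/\sqrt\gamma$. Then $\langle e,u-z\rangle^2=\gamma>\lambda^2(1+\|u-z\|^2_{\mathbf P})$. By Lemma 3(1), $\Omega$ increases by at least $\lambda^2/8$.

**Part 3.** The function $F$ satisfies Assumption 2 with constant

$$
\mathcal L_F=\mathcal La\Big(\frac2{j+2}\Big)^\nu\le\frac{2\mathcal L\eta}{K^\nu}.
$$

Let $w=\nabla F(u)-\nabla F(z)$. Evaluate the nonnegative function $\mathbb B_F(\cdot\,;z)$ at $u-p\,\mathbf B^{-1}w/\|w\|_{\mathbf B^{-1}}$, where $p>0$. Smoothness gives

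$$
p\|w\|_{\mathbf B^{-1}}\le\beta+\mathcal L_Fp^{1+\nu}.
$$

Choosing $p$ with $\mathcal L_Fp^{1+\nu}=1+\beta$, we obtain $\|w\|^2_{\mathbf B^{-1}}\le16\,t\,(1+\beta)$.

Set $\mathbf H=\Gamma t\mathbf B+\Gamma N\boldsymbol\Sigma+\mathbf I/d\in\mathcal H$. In a null step, $\gamma>\lambda^2(1+r^2)$, so (11) gives $(1+\beta)/\gamma\le C(1+\psi)$. Hence

$$
\|e\|^2_{\mathbf H^{-1}}\le\frac C\Gamma\Big(1+\psi+\frac{\|\tilde\xi-\xi\|^2_{\boldsymbol\Sigma^{-1}}}N\Big),
$$

where the last term is absent if $N=0$. Summing the right side over all iterations gives

$$
\mathbb E\operatorname{tr}(\mathbf H^{-1}\mathbf S)\le1+\frac C\Gamma\Big(T+\mathbb E\sum\psi\Big).
$$

Concavity of $\log\det$ gives $\tau\log\det(\mathbf I+\mathbf H/\tau)\le\Gamma\mathcal D_\tau(t)+\Gamma N+1$. Lemma 3(2) completes the proof. $\square$

### B.3 Proof of Theorem 1

Stop the algorithm after at most a fixed number of iterations, as in Lemma 5. That lemma's proof shows that $\operatorname{tr}\mathbf M$ is integrable, and hence so are all increments of $\Xi$.

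Initially $\Xi\le0$. Since $\mathbf I+\mathbf P/\tau\preceq(\mathbf I+\sqrt{\mathbf S}/\tau)^2$, Lemma 1(1) shows that at all times

$$
\Xi\ge\mathcal E-2\kappa\,\Omega(\mathbf S)-\kappa\operatorname{tr}\mathbf W.
$$

There are at most $K$ full steps. Summing Lemma 4 and applying Lemma 5(1) and (2), we get

$$
\mathbb E\mathcal E+T\le C\big(K+\sqrt{NT}+\mathbb E\,\Omega(\mathbf S)\big).
$$

Apply Lemma 5(3) with a large universal $\Gamma$, and use $C\sqrt{NT}\le T/4+C^2N$. Absorbing the multiples of $T$ into the left side gives

$$
\mathbb E\mathcal E+T\le C_2\big(K+N+\mathcal D_\tau(t)\big).\tag{13}
$$

Here $C_2\ge1$ is universal. In particular, it does not depend on $C_0$ or on the iteration limit.

Letting the limit grow shows that the algorithm terminates almost surely. By Fatou's lemma, (13) holds for the complete run.

Take $C_0=4C_2$. The function $\mathcal D_\tau(t)$ is nondecreasing in both arguments and jointly homogeneous of degree one. We have $\tau\le C\tau_*$, and $t\le C_0^2\,t(K_{\tau_*}(\epsilon),\epsilon)$ because $K\ge K_{\tau_*}(\epsilon)$. Therefore

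$$
N+\mathcal D_\tau(t)\le C\big[(\sigma/\epsilon)^2+K_{\tau_*}(\epsilon)\big]\le K.
$$

So the expected number of oracle calls is at most $5T\le10C_2K$. At termination $A=\eta(K+1)/2$, and hence $\mathbb Ef(\bar x)-f^*\le4C_2/\eta=\epsilon$.

If $\sigma=0$, then $\tau=1$ and the algorithm uses no randomness. $\square$

### B.4 Proof of Corollary 1

All eigenvalues of $\mathbf B$ are at most $1$, so $\mathcal D_\tau(t)\le\tau k\log(1+t)+\mu_kt$. Thus $K\ge K_\tau(\epsilon)$ whenever both

$$
K\ge2\tau k\log(1+t(1,\epsilon))\qquad\text{and}\qquad K\ge2\mu_k\,t(K,\epsilon).
$$

Solving the second inequality for $K$ gives the stated bound. $\square$

## C Proofs for Section 5

We use two standard facts about an $m\times n$ standard Gaussian matrix $G$ (Davidson and Szarek, 2001):

$$
\mathbb E\|G\|_{\rm op}\le\sqrt m+\sqrt n,\qquad\mathbb P\big(\|G\|_{\rm op}>\sqrt m+\sqrt n+p\big)\le e^{-p^2/2}.
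$$

In the matrix case with $m\le n$, the first fact implies

$$
\mathbb E\rho(X)\le2\sqrt{\pi/2}<3\tag{14}
$$

for two distributions of $X$. The first is a uniform sign matrix, by Jensen's inequality in $|G_{ij}|$. The second is the uniform distribution on the Frobenius sphere of radius $\sqrt{mn}$, because $\mathbb E\|G\|_F\ge\sqrt{2mn/\pi}$.

### C.1 Proof of Theorem 2

Fix $K\in\mathbb N$ and put $t=t(K,\epsilon)$. We show that $K-1$ queries do not suffice if $K\le c\,\mathcal D_1(t)-1$.

**A projection of $Q$ contains a cube.** Use coordinates in which $\mathbf B$ is diagonal, with entries $b_i$. In the matrix case this takes only a rotation of the rows, which preserves $Q$. More than half of the points of $\{\pm\frac16\}^d$ lie in $Q$. This is trivial for the box, and follows from (14) and Markov's inequality for matrices.

A family of sign vectors *shatters* a set of coordinates if it realizes every sign pattern on that set. Every family shatters at least as many sets as it has members (Pajor, 1985). So some set and its complement are both shattered by the above points of $Q$. One of the two, say $I$, satisfies

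$$
\sum_{i\in I}\log(1+tb_i)\ge\tfrac12\mathcal D_1(t).
$$

By convexity, the projection of $Q$ onto the coordinates in $I$ contains $[-\frac16,\frac16]^I$.

**Grouping.** For $J\subset I$, write $b_J=\sum_{i\in J}b_i$. Let each $i\in I$ with $tb_i\ge2^{18}$ form its own group. Greedily combine the other coordinates into groups with $2^{18}\le tb_J<2^{19}$, and discard the remainder.

Give group $J$ the depth $k_J=\lfloor\frac1{18}\log_2(tb_J)\rfloor\ge1$. Then

$$
\sum_Jk_J\ge c\,\mathcal D_1(t)-1\ge K.
$$

Put $G=\sqrt t/4$ and $y_J(x)=Gb_J^{-1/2}\sum_{i\in J}b_ix_i$. Each $y_J$ is $G$-Lipschitz in $\|\cdot\|_{\mathbf B}$. Over $Q$, these functionals take all combinations of values with $|y_J|\le\sqrt{tb_J}/24$. This bound is at least $\frac43\,16^{k_J}$.

**The adversary.** Each group has a center $c_J$, initially $0$, and a remaining depth $k$, initially $k_J$. While $k\ge1$, its envelope is

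$$
E_J(x)=\tfrac13\,16^k+4^{k-k_J}\,|y_J(x)-c_J|.
$$

Treat the method's output as its $K$-th query. At the $i$-th query $x^i$, choose a group of positive depth that maximizes $E_J(x^i)$. Let $\varsigma\in\{\pm1\}$ be the sign of $y_J(x^i)-c_J$, and define

$$
h_i(x)=\tfrac13\,16^k+4^{k-k_J}\varsigma\,(y_J(x)-c_J)-i/K.
$$

Then replace $c_J$ by $c_J-\varsigma4^{k+k_J}$, and $k$ by $k-1$.

Envelopes decrease pointwise under this update, because $\frac1{48}+\frac14\le\frac13$. Therefore

$$
h_{i'}(x^i)\le h_i(x^i)-1/K\qquad\text{for }i'>i.\tag{15}
$$

Let $h=\max_ih_i$. At the output, $h(x^K)\ge4$.

The final centers satisfy $|c_J|\le\frac43\,16^{k_J}$, so they are attained by some $x^\circ\in Q$. After any move of a center, its later moves total at most one third of that move. Hence each piece satisfies $h_i(x^\circ)\le\frac1316^k-\frac2316^k\le-5$.

**Smoothing.** Let

$$
\tilde h(x)=\min_v\big[h(x+v)+2KG^2\|v\|^2_{\mathbf B}\big].
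$$

The minimizer satisfies $\|v\|_{\mathbf B}\le1/(4KG)$, and $h-\frac18\le\tilde h\le h$. By (15), the pieces with index above $i$ are inactive within distance $1/(2KG)$ of $x^i$. Thus $\tilde h$ near $x^i$ is determined by $h_1,\dots,h_i$, and the adversary can answer consistently with $f=\epsilon\tilde h$.

The Moreau envelope $\tilde h$ is convex and satisfies

$$
\|\nabla\tilde h(x)-\nabla\tilde h(x')\|_{\mathbf B^{-1}}\le\min\{2G,\ 4KG^2\|x-x'\|_{\mathbf B}\}\le4K^\nu G^{1+\nu}\|x-x'\|^\nu_{\mathbf B}.
$$

Since $4\epsilon K^\nu G^{1+\nu}\le\mathcal L$, the function $f$ satisfies Assumption 2. The error at the output exceeds $8\epsilon$.

Finally, every $K<K_1(\epsilon)$ satisfies $\mathcal D_1(t(K,\epsilon))>K_1(\epsilon)-1$. So the construction applies to every $K\le c(K_1(\epsilon)-1)-1$, which proves the theorem. $\square$

### C.2 Proof of Theorem 3

Write $|x|=\|x\|_{\mathbf B}$, so that $Q\subset\{|x|\le1\}$ by (3). Use a uniformly random orthonormal coordinate system for this norm, and reveal it to the method. Set

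$$
T=\big\lfloor c(\sigma/\epsilon)^{1/4}\big\rfloor,\quad\delta=\frac{T^{-3/2}}{100},\quad r=\lceil C_3T^4\log d\rceil,\quad D=d-r,\quad K=\Big\lfloor\frac{Td}{16\log(2d)}\Big\rfloor.
$$

We choose $C_3$ large, then $c$ small, and then the constant $C$ of the theorem large. This ensures that $T\ge2$, that $d$ is large, and that $r\le d/2$.

Suppose that the method makes at most $K/10$ queries in expectation on every valid instance. Stop it after $K$ queries, with output $0$ if it has not finished. Pad shorter runs to exactly $K$ queries.

**The instance.** Write $x=(u,v)\in\mathbb R^r\times\mathbb R^D$. Draw $w_1,\dots,w_T$ uniformly from $\{\pm r^{-1/2}\}^r$, and $a_1,\dots,a_D$ from $\mathcal N(0,\alpha^2I_r)$ with $\alpha=30T$, all independently. Let $G=3\alpha\sqrt d$, and define

$$
h(u,v)=\max\Big\{\max_{j\le T}\big[\langle w_j,u\rangle-j\delta\big],\ \max_{i\le D}|Gv_i-\langle a_i,u\rangle|-4T\delta\Big\},\qquad f=\frac{2\epsilon}{T\delta}\,h.
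$$

The function $h$ has $T$ *chain pieces* and $2D$ *row pieces*. Its oracle returns the gradient of a maximal piece, with ties broken in a fixed order. It adds noise $\mathcal N(0,b\alpha^2I_r)$ in the $u$-coordinates, where $b=2K/D$. After scaling to $f$, the noise variance is

$$
\Big(\frac{2\epsilon}{T\delta}\Big)^2br\alpha^2\le C\epsilon^2T^8\le\sigma^2.
$$

With probability at least $0.99$, the matrix with rows $a_i$ has operator norm at most $G$, and $|\langle w_j,w_l\rangle|\le1/(5T)$ for all $j\ne l$. The second statement follows from Hoeffding's inequality. On this event, the Lipschitz constant of $f$ is at most $C\epsilon T^{3/2}\sqrt d\le\epsilon d/2$, so Assumption 2 holds.

On the same event, let $u^\circ=-5T\delta\sum_jw_j$ and $v_i^\circ=\langle a_i,u^\circ\rangle/G$. Then $h(x^\circ)\le-4T\delta$ and $|x^\circ|\le0.08$. In the scalar case, $x^\circ\in Q$. In the matrix case, (14) shows that $x^\circ\in Q$ except with probability $0.24$ over the coordinate system.

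**Success requires many independent directions.** For $0\le j<T$, let *run $j$* be the run in which the chain pieces above $j$ are deleted, with the same noise and internal randomness. It is independent of $w_{j+1},\dots,w_T$. The true run has the same queries as run $j$ up to and including the first query that returns a chain piece above $j$.

For each query or output $(u,v)$ of run $j$, consider the span of $u$ and the $u$-parts of the queries at which run $j$ first returns each chain piece. This span has dimension at most $T$. For a unit vector $e$ independent of $w_l$, Hoeffding's inequality gives

$$
\mathbb P\Big(|\langle w_l,e\rangle|>\frac\delta{4\sqrt T}\Big)\le2\exp\Big(-\frac{r\delta^2}{32T}\Big).
$$

Apply this to orthonormal bases of all these spans and take a union bound. With probability at least $0.99$, for all $j<l$, the projection of $w_l$ onto each span from run $j$ has norm at most $\delta/4$. We assume this event in the next two paragraphs.

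If the true run never returns chain piece $T$, it equals run $T-1$. Its output then satisfies $h\ge-\delta/4-T\delta\ge-2T\delta$. When $x^\circ\in Q$, the error in $f$ is therefore at least $4\epsilon$.

Otherwise, the chain pieces first appear in the order $1,\dots,T$, at queries $(u^1,v^1),\dots,(u^T,v^T)$. At the $j$-th of these queries, piece $j$ is maximal and has value at most $\delta/4-j\delta<0$. For $j\ge2$, comparison with piece $j-1$ gives $\langle w_{j-1},u^j\rangle\le-3\delta/4$. But the projection of $w_{j-1}$ onto $\operatorname{span}(u^1,\dots,u^{j-1})$ has norm at most $\delta/4$, and $|u^j|\le1$. Comparing also with the row pieces, we obtain for all $2\le j\le T$ and $i\le D$

$$
\operatorname{dist}\big(u^j,\operatorname{span}(u^1,\dots,u^{j-1})\big)\ge\delta/2,\qquad|Gv_i^j-\langle a_i,u^j\rangle|\le4T\delta.\tag{16}
$$

**Event (16) is unlikely.** There are at most $(2d)^K$ possible sequences of returned pieces. Fix one that contains every chain piece. Simulate the method by answering with the noisy gradients of these prescribed pieces, whether or not they are maximal. Whenever the true run has this sequence, it coincides with the simulation.

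At least $D/2$ rows occur at most $b$ times in the sequence. Condition on the vectors $w_j$, the method's randomness and all simulated answers. This fixes the queries. The vectors $a_i$ of these rarely used rows remain independent Gaussians, each with covariance at least $\frac12\alpha^2I_r$.

Suppose that the distance conditions in (16) hold, and fix such a row. Given $\langle a_i,u^1\rangle,\dots,\langle a_i,u^{j-1}\rangle$, the variable $\langle a_i,u^j\rangle$ is Gaussian with standard deviation at least $\alpha\delta/\sqrt8$. It falls in a prescribed interval of length $8T\delta$ with probability at most

$$
\frac{8T\delta\sqrt8}{\sqrt{2\pi}\,\alpha\delta}<e^{-1}.
$$

Hence (16) holds in the simulation with probability at most $e^{-(T-1)D/2}\le e^{-Td/8}$. By a union bound over sequences, it holds in the true run with probability at most

$$
(2d)^Ke^{-Td/8}\le e^{-Td/16}\le0.01.
$$

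**Conclusion.** On a valid instance, the method is stopped early with probability at most $0.1$, by Markov's inequality. All the exceptional events together have probability less than $1/2$. Thus, with probability at least $1/2$, the instance is valid and the original method has error at least $4\epsilon$. Some valid instance therefore has expected error at least $2\epsilon$, which is a contradiction.

So the method needs more than $K/10\ge c\,d(\sigma/\epsilon)^{1/4}/\log d$ queries in expectation. $\square$
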